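# An Iterated Logarithm Bound for Estimating a Long-Run Parameter at Almost Every Point of a Gaussian Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

In regular finite-dimensional models, maximum likelihood is optimal both on average over a smooth prior and at almost every parameter. He and Ploberger extend the first kind of optimality to infinitely many parameters with independent Gaussian priors. We ask whether the second kind extends too, for their long-run parameter, the sum of all coefficients. We assume that the prior standard deviations $c_k$ are decreasing and vary regularly with index $-a<-1$, or rapidly. Under assumptions of local asymptotic normality type, we find for each bounded continuous bowl-shaped loss the smallest upper limit of the risk that can be attained almost everywhere. It is a minimax risk over the limit set of Strassen's law of the iterated logarithm. The assumptions hold in the Gaussian sequence model and, for $a>5$, in regression, density estimation and infinite autoregression. We obtain three further results.

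1. For finite $a$, every estimator misses the Bayes rate at almost every parameter. An estimator that has the Bayes rate on average also misses the best attainable rate at almost every parameter.
2. In the sequence model with $c_k=c_1k^{-a}$ and squared error, we find the exact price, with its constant, of remaining optimal on average. It involves a triple logarithm.
3. For $c_k=k^{-\kappa\log\log\log k}$, the best variance attainable almost everywhere in the sequence model is $e^{1/(2\kappa)}$ times the Bayes variance. For exponential decay the two coincide.

## 1. Introduction

Le Cam (1953) showed that in a regular parametric model the information bound can be beaten only on a null set. Maximum likelihood attains the bound. So the best risk on average over a smooth prior is also the best risk at almost every fixed parameter.

He and Ploberger develop an optimality theory for a parameter $\theta=(\theta_1,\theta_2,\ldots)$ whose components have independent Gaussian priors $G(0,c_k^2)$, with $k^8c_k\to0$. They conclude that a shrunken sieve estimator asymptotically minimizes the risk averaged over the prior. One of their two typical targets is the long-run parameter

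$$\mu=\mu(\theta)=\sum_{k\ge1}\theta_k .$$

We show that for this target their result cannot be strengthened to Le Cam's form when $c_k=c_1k^{-a}$, however large $a$ is. No other estimator achieves this either. We then determine what can be attained instead.

The closest earlier work is that of Cox (1993) and Freedman (1999). In Gaussian models they found that the frequentist behavior of the Bayes procedure keeps oscillating at almost every parameter drawn from the prior. Their results concern the Bayes procedure itself, as do those of Castillo (2008) and Knapik, van der Vaart and van Zanten (2011). They leave open whether another estimator avoids the oscillations.

Bounds for arbitrary estimators of a linear functional are available in minimax form, for example in Donoho and Liu (1991) and Armstrong and Kolesár (2018). There the worst parameter changes with the sample size, and Brown, Low and Zhao (1997) showed that every fixed parameter may be a point of superefficiency. Individual lower bounds, such as those of Antos, Györfi and Kohler (2000), provide a bad fixed parameter for each estimator. Our bound holds for every estimator at almost every parameter of a given Gaussian prior, and it is attained.

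Let the parameter space $\Theta$ be a nonempty open subset of $\ell^1$, and let $P_\theta^n$ be the law of the data at sample size $n$. Put $C^{-1}=\mathrm{diag}(c_k^2)$ and $\Pi=G(0,C^{-1})$. Throughout, the $c_k$ are positive and nonincreasing, and for some $1<a\le\infty$

$$c_{\lceil xk\rceil}/c_k\to x^{-a}\qquad\text{for every }x>1. \tag{1}$$

We read $x^\infty$ as $0$ for $x<1$ and as $\infty$ for $x>1$. The case $a=\infty$ includes exponential decay. By (1), $\Pi$ is carried by $\ell^1$, and $\Pi(\Theta)>0$. "Almost every $\theta$" refers to $\Pi$ on $\Theta$. We write $P_n$ for the joint law of $\theta\sim\Pi(\cdot\mid\Theta)$ and the data.

We use the Gaussian sequence model and versions of the three examples of He and Ploberger. Let $g_\theta=\sum\theta_k\varphi_k$, where $\varphi_k(x)=\sqrt2\cos(\pi kx)$ on $[0,1]$, so that $\mu=g_\theta(0)/\sqrt2$. The $\xi_t$ below are independent $G(0,1)$. Each example has a local information $\iota(\theta)$.

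- **Sequence model.** We observe $Y_k=\theta_k+n^{-1/2}\xi_k$, $k\ge1$. Here $\iota=1$.
- **Regression.** We observe $(x_t,y_t)$, $t\le n$, with $y_t=g_\theta(x_t)+\xi_t$. The $x_t$ are i.i.d., independent of the errors, with a known positive continuous density $f$ on $[0,1]$. Here $\iota=f(0)$.
- **Density estimation.** We observe an i.i.d. sample $x_1,\ldots,x_n$ from $f_\theta=e^{g_\theta}/\int e^{g_\theta}$. Here $\iota=f_\theta(0)$.
- **Autoregression.** We observe $n$ consecutive values of the stationary process $y_t=\sum_k\theta_ky_{t-k}+\xi_t$. The set $\Theta$ consists of those $\theta$ for which $1-\sum\theta_kz^k$ has no zero in $|z|\le1$. Here $\iota=(1-\mu)^{-2}$. This is also the long-run variance, so estimating $\mu$ is a version of the problem of Andrews (1991).

In the first three examples $\Theta=\ell^1$.

## 2. Main Theorems

The benchmark for average risk is

$$\sigma_n^2=\sum_k\frac{c_k^2}{1+nc_k^2},$$

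the posterior variance of $\mu$ in the sequence model. We call $\sigma_n$ the Bayes rate. For large $n$ define

$$d_n=\max\{k:nc_k^2\ge1\},\qquad m_n=\max\{k\ge3:2nc_k^2\log\log k\ge1\},\qquad \rho_n=\sqrt{m_n/n}. \tag{2}$$

We check in the appendix that

$$\sigma_n^2\sim J\,\frac{d_n}{n},\quad\text{where } J=\int_0^\infty\frac{dx}{1+x^{2a}},\qquad\text{and}\qquad \sigma_n=o(\rho_n)\ \text{ if }a<\infty. \tag{3}$$

In particular, for $c_k=c_1k^{-a}$,

$$\rho_n^2\sim J^{-1}\sigma_n^2\,(2\log\log n)^{1/(2a)}. \tag{4}$$

A step function is a finite linear combination of indicators of bounded intervals $(x,y]\subset(0,\infty)$. A step function $h$ defines a local perturbation $h^{(n)}\in\ell^1$ by

$$h^{(n)}_k=(nm_n)^{-1/2}\,h(k/m_n).$$

Then $\mu(h^{(n)})/\rho_n\to\int h$, $\ \|h^{(n)}\|_1=O(\rho_n)=o(1)$, and $\sqrt n\,\|h^{(n)}\|_2\to\|h\|_2$.

Let $W$ be a Brownian motion and let $\iota:\Theta\to(0,\infty)$ be continuous. The lower bounds need two assumptions.

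**(A1)** Each point of $\Theta$ has an $\ell^1$-neighborhood on which the total variation distance satisfies $\|P^n_{\theta'}-P^n_{\theta''}\|\le K\sqrt n\,\|\theta'-\theta''\|_2$, for some constant $K$ and all $n$.

**(A2)** If $\vartheta_n\to\theta\in\Theta$ in $\ell^1$, then under $P^n_{\vartheta_n}$, jointly for finitely many step functions $h$,

$$\log\frac{dP^n_{\vartheta_n+h^{(n)}}}{dP^n_{\vartheta_n}}\ \Rightarrow\ \sqrt{\iota(\theta)}\int h\,dW-\frac{\iota(\theta)}2\|h\|_2^2 .$$

For attainment we also need a preliminary estimator. In the examples it is a long sieve estimator.

**(A3)** There are estimators $\tilde\theta_n$ and $\hat\iota_n$ such that for almost every $\theta$, under $P^n_\theta$, we have $\hat\iota_n\to\iota(\theta)$ in probability and, for every step function $h$,

$$\rho_n^{-1}\sum_kh(k/m_n)(\tilde\theta_{n,k}-\theta_k)\ \Rightarrow\ G\big(0,\|h\|_2^2/\iota(\theta)\big).$$

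**Proposition 1.** *Assumptions (A1)–(A3) hold in the sequence model. They hold in the other three examples if $5<a\le\infty$.*

The proof is in the appendix. Under (1), the condition $k^8c_k\to0$ forces $a\ge8$, so it is covered.

A *loss* is a bounded, continuous, even function $w\not\equiv0$ which is nondecreasing on $[0,\infty)$ and has $w(0)=0$. Consider estimating $\int_0^\infty h$ from

$$dZ(x)=h(x)\,dx+\iota^{-1/2}dW(x),\qquad h\in\mathcal K=\Big\{h\in L^2(0,\infty):\int x^{2a}h^2\le1\Big\}. \tag{5}$$

For $a=\infty$, the set $\mathcal K$ consists of the $h\in L^2$ that vanish on $(1,\infty)$. The minimax risk in this problem, with randomized estimators allowed, is

$$V(w,\iota)=\inf_T\ \sup_{h\in\mathcal K}E_h\,w\Big(T-\int h\Big).$$

The estimator $Z(1)$ has bias at most one on $\mathcal K$, so $V(w,\iota)<\sup w$.

**Theorem 1.** *Assume (1), (A1) and (A2), and let $w$ be a loss. Every sequence of estimators $T_n$ satisfies*

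$$\limsup_{n\to\infty}E_\theta\,w\Big(\frac{T_n-\mu}{\rho_n}\Big)\ \ge\ V(w,\iota(\theta))\qquad\text{for almost every }\theta. \tag{6}$$

*If (A3) holds as well, some sequence of estimators gives equality for almost every $\theta$.*

The proof is in the appendix. The estimators in (6) may depend on the prior in any way.

**Corollary 1.** *Assume (1), (A1) and (A2), and let $s_n=o(\rho_n)$. Every sequence of estimators satisfies $\limsup_nP^n_\theta(|T_n-\mu|>s_n)=1$ for almost every $\theta$. In particular, if $a<\infty$, the set of $\theta$ at which $(T_n-\mu)/\sigma_n$ is tight is a null set.*

*Proof.* Fix an integer $r$. Let $w\le1$ be a loss equal to $0$ for $|x|\le1/(4r)$ and to $1$ for $|x|\ge1/(2r)$. In (5) consider $h_i=(i/r)1_{(0,1]}$, $i=1,\ldots,r$. The events $|T-i/r|<1/(2r)$ are disjoint, so one of them has probability at most $1/r$ under $h=0$. By the Cauchy–Schwarz inequality its probability under $h_i$ is at most $(e^\iota/r)^{1/2}$. Hence $V(w,\iota)\ge1-(e^\iota/r)^{1/2}$. Apply (6) and let $r\to\infty$. For the last statement take $s_n=\sqrt{\sigma_n\rho_n}$. ∎

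Two properties of the prior lie behind these results. Let $\mathcal S$ be the countable set of step functions with rational values and jump points which vanish near $0$ and satisfy $\int x^{2a}h^2<1$. If $a=\infty$, we also require them to vanish near $1$.

The first property says that almost every $\theta$ is, infinitely often, a typical parameter plus a perturbation from $\mathcal S$. The perturbation may be chosen by an adversary who sees the typical parameter.

**Lemma 1.** *For each finite nonempty $H\subset\mathcal S$ there are integers $n_j\to\infty$ with the following property. Let $D_j\subset\ell^1$ be Borel sets with $\Pi(D_j)\to1$, and let $\chi_j:\ell^1\to H$ be Borel maps. Then for $\Pi$-almost every $\theta$ there are infinitely many $j$ and points $\vartheta_j\in D_j$ such that, with $h_j=\chi_j(\vartheta_j)$,*

$$\|\theta-\vartheta_j-h_j^{(n_j)}\|_1<\frac{\rho_{n_j}}j,\qquad \|\theta-\vartheta_j-h_j^{(n_j)}\|_2<\frac1{j\sqrt{n_j}}. \tag{7}$$

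Along these $j$ we have $\vartheta_j\to\theta$ in $\ell^1$. The second property is a consequence of Strassen (1964). Write $S(y)=\sum_{k>y}\theta_k$.

**Lemma 2.** *For $\Pi$-almost every $\theta$ there is a constant $K$ such that*

$$|S(y)|\le Kc_{\lfloor y\rfloor+1}\sqrt{(y+1)\log\log(y+3)}\qquad(y>0), \tag{8}$$

*and the following statements hold.*

1. *Let $a<\infty$. Every sequence $y\to\infty$ has a subsequence along which, for some $h$ with $\int x^{2a}h^2\le1$,*
$$\frac{S(xy)}{c_{\lfloor y\rfloor}\sqrt{2y\log\log y}}\to\int_x^\infty h\qquad\text{for all }x>0 .$$
*If $\lfloor y\rfloor$ takes all large integer values, every such $h$ occurs. For $y=m_n$ the denominator is asymptotic to $\rho_n$.*
2. *If $a=\infty$, then $S(m_n)=o(\rho_n)$.*

Both lemmas are proved in the appendix. By Lemma 2 and (A3), the truncated estimator

$$T_n^\circ=\sum_{k\le m_n}\tilde\theta_{n,k}$$

has an error of order $\rho_n$ in $P^n_\theta$-probability for almost every $\theta$. An estimator which does better on average loses this property.

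**Theorem 2.** *Assume (1), (A1) and (A2). Suppose that $(T_n-\mu)/\rho_n\to0$ in $P_n$-probability. Then for almost every $\theta$ and every $K$,*

$$\limsup_{n\to\infty}P^n_\theta\big(|T_n-\mu|>K\rho_n\big)=1 .$$

*Thus the left side of (6) takes its largest possible value, $\sup w$.*

*Proof.* It suffices to treat one integer $K$. Choose $h\in\mathcal S$ with $\int h>K+1$; a high, narrow step near zero will do. Apply Lemma 1 with $H=\{h\}$.

Let $p_n(\vartheta)=P^n_\vartheta(|T_n-\mu(\vartheta)|>\rho_n)$ on $\Theta$, and $p_n=0$ elsewhere. By hypothesis $\int p_n\,d\Pi\to0$. So there are $\eta_j\to0$ for which $D_j=\{p_{n_j}\le\eta_j\}$ satisfies $\Pi(D_j)\to1$.

For almost every $\theta$, take the points $\vartheta_j$ of Lemma 1. They lie in $\Theta$ for large $j$. The event $|T_{n_j}-\mu(\vartheta_j)|>\rho_{n_j}$ has probability tending to zero under $\vartheta_j$. The same is true under $\vartheta_j+h^{(n_j)}$, because (A2) implies contiguity. By (A1) and (7), it is true under $\theta$. Finally, (7) gives $(\mu(\theta)-\mu(\vartheta_j))/\rho_{n_j}\to\int h>K+1$. ∎

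Let $a<\infty$. By (3), Theorem 2 covers every estimator with error of order $\sigma_n$ in $P_n$-probability. This is the order given for the shrunken sieve estimator by the posterior approximation of He and Ploberger, in which the information is well conditioned.

Under (A3) the theorem also covers the exact posterior median $M_n$, without any use of that approximation. Indeed, for every estimator $T_n$,

$$P_n(|M_n-\mu|>2\varepsilon\rho_n)\le3P_n(|T_n-\mu|>\varepsilon\rho_n).$$

Take $T_n=\sum_{k\le xm_n}\tilde\theta_{n,k}$. The omitted tail has prior variance $O(m_nc_{m_n}^2)=o(\rho_n^2)$. By (A3), the upper limit of the right side therefore tends to zero as $x\to0$.

We now ask how far the shrunken estimator can be improved while keeping its optimality on average. Consider the sequence model with $c_k=c_1k^{-a}$, and put

$$\beta=\frac1{2a},\qquad L_n=2\log\log n,\qquad z_n^2=2\beta\log L_n,\qquad \Gamma_n=\Big(\frac{L_n}\beta\Big)^{\beta}\Big(\frac{z_n^2}{1-\beta}\Big)^{1-\beta}.$$

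Define

$$\hat\mu_n(\tau)=\sum_k\frac{n\tau c_k^2}{1+n\tau c_k^2}\,Y_k,\qquad r_n(\theta)=\frac{E_\theta(T_n-\mu)^2}{\sigma_n^2}.$$

The estimator $\hat\mu_n(1)$ is the posterior mean, which is the shrunken estimator of He and Ploberger in this model. It has $\int r_n\,d\Pi=1$, the smallest possible value.

**Theorem 3.** *In the sequence model with $c_k=c_1k^{-a}$, $1<a<\infty$, each of the following limit relations holds for almost every $\theta$.*

1. *For $T_n=\hat\mu_n(1)$, $\ \limsup r_n(\theta)/L_n=\beta$.*
2. *For any sequence of estimators, $\limsup r_n(\theta)/L_n^\beta\ge4/5$. For $T_n=\hat\mu_n(L_n)$ this upper limit is $1$.*
3. *For any sequence of estimators with $\int r_n\,d\Pi=O(1)$, $\ \limsup r_n(\theta)/\Gamma_n\ge1$. There is a sequence with $\int r_n\,d\Pi\to1$ for which this upper limit is $1$.*

Part 1 is an oscillation of the kind found by Cox and Freedman, and is included for comparison. The lower bound in part 3 combines Lemma 1 with the two-point argument used for the cost of adaptation by Lepski (1990), Brown and Low (1996) and Tsybakov (1998). The estimator in part 3 is a limited translation rule in the sense of Efron and Morris (1971).

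*Proof.* Let $\psi(x)=x^{2a}/(1+x^{2a})$. Since $x\psi'=2a\psi(1-\psi)$, integration by parts gives

$$\int(1-\psi)=J,\qquad\int x^{-2a}\psi^2=\int x^{2a}(1-\psi)^2=\beta J,\qquad\int(1-\psi)^2=(1-\beta)J. \tag{9}$$

*The linear estimators.* Let $1\le\tau=\tau_n=O(L_n)$ and $y=(c_1^2n\tau)^\beta$. The bias of $\hat\mu_n(\tau)$ is $-B_n$, where

$$B_n=\sum_k\psi(k/y)\theta_k=\int_0^\infty S(xy)\,d\psi(x).$$

Riemann sums and (9) give

$$\mathrm{Var}_\theta\,\hat\mu_n(\tau)\sim(1-\beta)\sigma_n^2\tau^\beta,\qquad\int B_n^2\,d\Pi\sim\beta\sigma_n^2\tau^{\beta-1}. \tag{10}$$

By (8), the normalized tail in Lemma 2 is bounded by a multiple of $x^{1/2-a}(1+x)^{1/2}$, which is integrable against $d\psi$. So the cluster points of $B_n/(c_{\lfloor y\rfloor}\sqrt{2y\log\log y})$ have the form $\int\psi h$ with $\int x^{2a}h^2\le1$. The largest such value is $\sqrt{\beta J}$. Hence, for almost every $\theta$,

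$$\limsup\frac{B_n^2}{\sigma_n^2\tau^{\beta-1}L_n}\le\beta. \tag{11}$$

Equality holds for $\tau=1$ and for $\tau=L_n$, because $\lfloor y\rfloor$ then takes all large integer values. This proves part 1 and the second statement of part 2.

*The lower bound in part 2.* The set $\mathcal K$ contains $t(1-\psi)/\sqrt{\beta J}$ for $|t|\le1$. On this segment, (5) amounts to observing $t$ with normal noise of variance $\beta/(1-\beta)$, and the target is $t\sqrt{J/\beta}$. The minimax squared error among linear estimators is $J$.

For a bounded normal mean, the linear minimax risk is at most $5/4$ times the minimax risk (Donoho, Liu and MacGibbon (1990)). Take $w(x)=\min(x^2,4J/\beta)$. This loss equals squared error for estimators clipped to the range of the target, and clipping does not increase it. Thus $V(w,1)\ge4J/5$, and we apply (6) and (4).

*The lower bound in part 3.* Fix $h\in\mathcal S$ and rational $b,\eta$ with $\|h\|_2<b<1$ and $0<\eta<\int h$. Take the $n_j$ of Lemma 1 for $H=\{h\}$. Write $\rho=\rho_{n_j}$ and $z=z_{n_j}$, and use the sample size $N=\lceil n_jz^2\rceil$. Then $L_N\sim L_{n_j}$ and $z_N\sim z$. By (4),

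$$\rho^2\sim J^{-1}\sigma_N^2L_N^\beta z^{2(1-\beta)}. \tag{12}$$

Let $p_j(\vartheta)=P_\vartheta^N(|T_N-\mu(\vartheta)|>\eta\rho)$. By hypothesis,

$$\int p_j\,d\Pi=O(\sigma_N^2/\rho^2)=O(e^{-z^2/2}).$$

With $\Phi$ the standard normal distribution function, the sets $D_j=\{p_j\le\Phi(-bz)\}$ therefore satisfy $\Pi(D_j)\to1$.

For the points of Lemma 1 we have $\sqrt N\|\theta-\vartheta_j\|_2=z(\|h\|_2+o(1))$. The Neyman–Pearson lemma gives

$$P_\theta^N\big(|T_N-\mu(\vartheta_j)|>\eta\rho\big)\le\Phi\big(-bz+z\|h\|_2+o(z)\big)\to0 .$$

Along these $j$, it follows that $E_\theta(T_N-\mu)^2\ge\rho^2\big((\int h-\eta)^2-o(1)\big)$.

Now put $t=((1-\beta)/\beta)^\beta$ and $h_0(x)=(1-\psi(x/t))/\sqrt{t(1-\beta)J}$. By (9),

$$\|h_0\|_2=1,\qquad\int x^{2a}h_0^2=1,\qquad\Big(\int h_0\Big)^2=J\beta^{-\beta}(1-\beta)^{\beta-1}.$$

Approximate $(1-\varepsilon)h_0$ by step functions $h$ as above, and let $\varepsilon,\eta\to0$. By (12), $\rho^2(\int h_0)^2\sim\sigma_N^2\Gamma_N$, which proves the bound.

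*The estimator in part 3.* Put

$$\tau=\frac{(1-\beta)L_n}{\beta z_n^2},\qquad U_n=\hat\mu_n(\tau),\qquad s_n^2=E_{P_n}(U_n-\mu)^2 .$$

Since $\tau\to\infty$, (10) gives $s_n^2\sim(1-\beta)\sigma_n^2\tau^\beta$. Let $T_n$ be the point of $[U_n-z_ns_n,\,U_n+z_ns_n]$ nearest to $\hat\mu_n(1)$.

Under $P_n$, the difference $U_n-\hat\mu_n(1)$ is centered normal with variance $s_n^2-\sigma_n^2\le s_n^2$. A standard normal $\xi$ satisfies $E(|\xi|-z)_+^2\le e^{-z^2/2}$. Consequently

$$E_{P_n}(T_n-\mu)^2-\sigma_n^2=E_{P_n}\big(T_n-\hat\mu_n(1)\big)^2\le s_n^2L_n^{-\beta}=o(\sigma_n^2).$$

At a fixed $\theta$, the root mean squared error of $T_n$ is at most $z_ns_n+|B_n|+s_n$. By (11), $\limsup|B_n|/(z_ns_n)\le\beta/(1-\beta)$. The mean squared error is therefore at most

$$(1+o(1))\,z_n^2s_n^2/(1-\beta)^2\sim\sigma_n^2\Gamma_n .\qquad∎$$

## 3. Order Estimation

He and Ploberger distinguish exponential decay of the prior, for which they find a sieve of suitable length optimal, from polynomial decay. For optimality at almost every parameter, the dividing line lies only slightly beyond polynomial decay.

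**Theorem 4.** *Assume (1) with $a=\infty$, and (A1)–(A3). Then $V(w,\iota)=E\,w(\xi/\sqrt\iota)$ with $\xi$ standard normal. For almost every $\theta$,*

$$(T_n^\circ-\mu)/\rho_n\Rightarrow G(0,1/\iota(\theta))\quad\text{under }P_\theta^n,$$

*so $T_n^\circ$ attains (6) for all losses at once.*

*Suppose in addition that, for some $\kappa\in[0,\infty]$,*

$$\frac{\log(c_k/c_{\lceil xk\rceil})}{\log\log\log k}\to\kappa\log x\qquad\text{for every }x>1. \tag{13}$$

*Then $\rho_n^2/\sigma_n^2\to e^{1/(2\kappa)}$, and the following hold.*

1. *There is an estimator for which $(T_n-\mu)/\sigma_n$ is tight under $P^n_\theta$ on a set of positive prior measure if and only if $\kappa>0$.*
2. *There is an estimator for which $(T_n-\mu)/\sigma_n\Rightarrow G(0,1/\iota(\theta))$ under $P^n_\theta$ on a set of positive prior measure if and only if $\kappa=\infty$.*

*Proof.* The value of $V$ is computed in Section 6.4. The limit law of $T_n^\circ$ follows from (A3) and part 2 of Lemma 2.

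Since $J=1$, we have $\rho_n^2/\sigma_n^2\sim m_n/d_n$. Put $\gamma(k)=2c_k^2\log\log k$. From $nc_{d_n+1}^2<1\le nc_{d_n}^2$, monotonicity and (13), we get for $x>1$

$$\frac{\log\big(n\gamma(\lceil xd_n\rceil)\big)}{\log\log\log d_n}\to1-2\kappa\log x .$$

If the limit is positive, then $m_n\ge xd_n$ eventually. If it is negative, then $n\gamma(\lceil xd_n\rceil)\to0$. In that case $m_n<xd_n$ eventually, because $\sup_{l\ge k}\gamma(l)/\gamma(k)$ is bounded by (14) below. Also $m_n\ge d_n$ for large $n$. Hence $m_n/d_n\to e^{1/(2\kappa)}$.

The estimator $T_n^\circ$ now proves both "if" statements. The converse in statement 1 is Corollary 1. The converse in statement 2 follows from (6) with $w(x)=1-e^{-x^2}$. ∎

For $0<\kappa<\infty$, condition (13) holds if $c_k=k^{-\kappa\log\log\log k}$ for large $k$. The length $d_n$ suggested by the prior must then be multiplied by $e^{1/(2\kappa)}$, and no estimator avoids the corresponding increase in variance.

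For $c_k^2=\mathrm{const}\cdot\lambda^{-k}$ with $\lambda>1$, we have $\kappa=\infty$ and $m_n\sim\log n/\log\lambda$. This is the length found by He and Ploberger. In the sequence model their shrunken estimator is then optimal almost everywhere too. Its variance is asymptotic to $\sigma_n^2$. Almost surely $|\theta_k|\le Kc_k\sqrt{\log(k+1)}$, so its bias is $O(\sqrt{(\log d_n)/n})=o(\sigma_n)$.

## 4. Concluding Remarks

With polynomial decay, a parameter drawn from the prior resembles each element of $\mathcal K$ at infinitely many scales. These scales are rare, so an estimator that is optimal on average can ignore them. They nevertheless determine the upper limit of its risk at a fixed parameter. Our results concern this upper limit. They do not contradict optimality on average, and they do not say that the Bayes estimator is poor at a typical sample size.

For finite $a$, the estimator attaining (6) depends on the loss and is not explicit. For squared error we have located the unrestricted constant only between $4/5$ and $1$. We have also taken the prior and the error variances as known. We do not know the corresponding bounds when they must be estimated.

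## 5. References

Andrews, D.W.K. (1991): Heteroskedasticity and autocorrelation consistent covariance matrix estimation, Econometrica 59, 817–858.

Antos, A., L. Györfi and M. Kohler (2000): Lower bounds on the rate of convergence of nonparametric regression estimates, Journal of Statistical Planning and Inference 83, 91–100.

Armstrong, T.B. and M. Kolesár (2018): Optimal inference in a class of regression models, Econometrica 86, 655–683.

Berk, K.N. (1974): Consistent autoregressive spectral estimates, Annals of Statistics 2, 489–502.

Brown, L.D. and M.G. Low (1996): A constrained risk inequality with applications to nonparametric functional estimation, Annals of Statistics 24, 2524–2535.

Brown, L.D., M.G. Low and L.H. Zhao (1997): Superefficiency in nonparametric function estimation, Annals of Statistics 25, 2607–2625.

Castillo, I. (2008): Lower bounds for posterior rates with Gaussian process priors, Electronic Journal of Statistics 2, 1281–1299.

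Cox, D.D. (1993): An analysis of Bayesian inference for nonparametric regression, Annals of Statistics 21, 903–923.

Donoho, D.L. and R.C. Liu (1991): Geometrizing rates of convergence, III, Annals of Statistics 19, 668–701.

Donoho, D.L., R.C. Liu and B. MacGibbon (1990): Minimax risk over hyperrectangles, and implications, Annals of Statistics 18, 1416–1437.

Dvoretzky, A., A. Wald and J. Wolfowitz (1951): Elimination of randomization in certain statistical decision procedures and zero-sum two-person games, Annals of Mathematical Statistics 22, 1–21.

Efron, B. and C. Morris (1971): Limiting the risk of Bayes and empirical Bayes estimators, Part I, Journal of the American Statistical Association 66, 807–815.

Freedman, D. (1999): On the Bernstein–von Mises theorem with infinite-dimensional parameters, Annals of Statistics 27, 1119–1140.

He, J. and W. Ploberger: Optimal estimation when the parameter space is of infinite dimension, manuscript, Washington University in St. Louis.

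Ingster, Yu.I. (1997): Some problems of hypothesis testing leading to infinitely divisible distributions, Mathematical Methods of Statistics 6, 47–69.

Kakutani, S. (1948): On equivalence of infinite product measures, Annals of Mathematics 49, 214–224.

Knapik, B.T., A.W. van der Vaart and J.H. van Zanten (2011): Bayesian inverse problems with Gaussian priors, Annals of Statistics 39, 2626–2657.

Le Cam, L. (1953): On some asymptotic properties of maximum likelihood estimates and related Bayes' estimates, University of California Publications in Statistics 1, 277–329.

Lepski, O.V. (1990): On a problem of adaptive estimation in Gaussian white noise, Theory of Probability and its Applications 35, 454–466.

Lewis, R. and G.C. Reinsel (1985): Prediction of multivariate time series by autoregressive model fitting, Journal of Multivariate Analysis 16, 393–411.

Sato, H. and C. Watari (1993): Some integral inequalities and absolute continuity of a symmetric random translation, Journal of Functional Analysis 114, 257–266.

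Strassen, V. (1964): An invariance principle for the law of the iterated logarithm, Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete 3, 211–226.

Tsybakov, A.B. (1998): Pointwise and sup-norm sharp adaptive estimation of functions on the Sobolev classes, Annals of Statistics 26, 2420–2469.

van der Vaart, A.W. (2000): *Asymptotic Statistics*, Cambridge University Press.

## 6. Appendix: Proofs

The letter $K$ denotes constants which may change from line to line.

### 6.1 The norming sequences

Iterating (1) with $x=2$ and using monotonicity, we get for every $0<p<a$

$$c_l\le Kc_k(k/l)^p\qquad(l\ge k). \tag{14}$$

Hence $m_n=O(n^{1/(2p)})$ for each such $p$, and $\rho_n\to0$. Clearly $m_n\to\infty$. By monotonicity, (1) also gives $c_l/c_k\to x^{-a}$ whenever $k\to\infty$ and $l/k\to x\in(0,\infty)$. The value $x=1$ is excluded here and in (15) if $a=\infty$.

With $\gamma(k)=2c_k^2\log\log k$ we have $\gamma(m_n+1)<1/n\le\gamma(m_n)$. Therefore

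$$2nc^2_{\lceil xm_n\rceil}\log\log m_n\to x^{-2a}. \tag{15}$$

By (1) and (14), $\limsup_k\sup_{l\ge xk}\gamma(l)/\gamma(k)<1$ for each $x>1$. Since $\gamma(m_{n+1})/\gamma(m_n+1)>n/(n+1)$, it follows that $m_{n+1}/m_n\to1$.

As in (15), $nc^2_{\lceil xd_n\rceil}\to x^{-2a}$. Dominated convergence, justified by (14), gives $n\sigma_n^2/d_n\to J$. If $a<\infty$, then $n\gamma(\lceil xd_n\rceil)\to\infty$ for every $x$, so $m_n/d_n\to\infty$. This proves (3).

### 6.2 Proof of Lemma 1

We add infinitely many perturbations to a draw from the prior without changing its null sets. Random translations of product measures were studied by Sato and Watari (1993), among others. The constant $2$ in (2) is the familiar one from the detection of very sparse normal mixtures (Ingster (1997)).

Let all $h\in H$ vanish outside $[x_0,x_1]$, where $x_0>0$. Fix $Q>\max(4,x_1/x_0)$ and put $n_j=\min\{n:m_n\ge Q^j\}$. By Section 6.1, $m_{n_j}\sim Q^j$, and

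$$n_{j+1}/n_j\ge\gamma(m_{n_j}+1)/\gamma(m_{n_{j+1}})\to Q^{2a}>Q^2 .$$

So for $j\ge j_0$ the blocks $\{k:x_0\le k/m_{n_j}\le x_1\}$ are disjoint, and both $\rho_{n_j}$ and $n_j^{-1/2}$ decrease by a factor of at least $2$ at each step.

By (15) and monotonicity,

$$\frac{h^{(n)\prime}Ch^{(n)}}{2\log\log m_n}\to\int x^{2a}h^2<1\qquad(h\in H).$$

Also $\log\log m_{n_j}\sim\log j$. Enlarging $j_0$, we find $r\in(1/2,1)$ such that $v'Cv\le2r\log j$ for all $v=h^{(n_j)}$ with $h\in H$ and $j\ge j_0$.

Take independent random elements $\theta^0\sim\Pi$, $\ \epsilon_j\in\{0,1\}$ with $P(\epsilon_j=1)=1/j$, and $h_j$ uniform on $H$. Put

$$\vartheta_j=\theta^0+\sum_{j_0\le i<j}\epsilon_ih_i^{(n_i)},\qquad\theta^*=\lim_j\vartheta_j .$$

The limit exists in $\ell^1$.

*The law of $\theta^*$.* On block $j$ its density with respect to the prior is $1+(\bar\Lambda_j-1)/j>0$. Here $\bar\Lambda_j$ is the average of $\Lambda_v=\exp(v'C\theta-v'Cv/2)$ over $v=h^{(n_j)}$, $h\in H$.

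Choose $1<s<1/r$. For $y\ge-1$ we have $(\sqrt{1+y}-1)^2\le\min(y^2,|y|)\le|y|^s$. So the squared Hellinger distance on block $j$ is at most

$$j^{-s}E_\Pi|\bar\Lambda_j-1|^s\le2j^{-s}\max_vE_\Pi\Lambda_v^s\le2j^{-s+rs(s-1)}=2j^{-1-(s-1)(1-rs)}.$$

This is summable. By the theorem of Kakutani (1948), the law of $\theta^*$ is equivalent to $\Pi$, and the laws of the $\vartheta_j$ converge to it in total variation. In particular $P(\vartheta_j\in D_j)\to1$.

*The adversary's choice occurs infinitely often.* Given $\theta^0$ and the variables with index below $j$, the event

$$\{\vartheta_j\in D_j,\ \epsilon_j=1,\ h_j=\chi_j(\vartheta_j)\} \tag{16}$$

has probability $1\{\vartheta_j\in D_j\}/(j|H|)$. We have

$$\frac1{\log N}\sum_{j_0\le j\le N}\frac{1\{\vartheta_j\in D_j\}}j\to1\quad\text{in }L^1,$$

so these conditional probabilities have an infinite sum almost surely. By Lévy's conditional Borel–Cantelli lemma, (16) occurs infinitely often.

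*Later perturbations are negligible.* The probability that $\epsilon_j=1$ and $\epsilon_i=1$ for some $j<i\le j+\sqrt j$ is at most $j^{-3/2}$. So this happens only finitely often. For all large $j$ satisfying (16), the remainder $\theta^*-\vartheta_j-h_j^{(n_j)}$ therefore has $\ell^1$-norm at most $K2^{-\sqrt j}\rho_{n_j}$ and $\ell^2$-norm at most $K2^{-\sqrt j}n_j^{-1/2}$. Thus $\theta^*$ almost surely has the property stated in the lemma.

For each $j$, the set of $\theta$ satisfying (7) for some $\vartheta_j\in D_j$ is open. So the property defines a Borel set, and by equivalence this set has $\Pi$-measure one. ∎

### 6.3 Proof of Lemma 2

Let $\Xi_k=\sum_{l\le k}\theta_l/c_l$ and $F_m(x)=\Xi_{\lfloor xm\rfloor}/\sqrt{2m\log\log m}$. We use Strassen's theorem in the following form. Almost surely, $(F_m)$ is relatively compact for locally uniform convergence on $[0,\infty)$, and its cluster points are exactly the absolutely continuous $F$ with $F(0)=0$ and $\int F'^2\le1$. In particular $|\Xi_l|\le K\sqrt{l\log\log(l+2)}$.

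Summation by parts gives

$$S(k)=\sum_{l>k}(c_l-c_{l+1})(\Xi_l-\Xi_k).$$

Split the sum into the ranges $2^i(k+1)\le l<2^{i+1}(k+1)$ and use (14) with $p=1$. This yields (8).

Let $a<\infty$, and pass to a subsequence with $F_{\lfloor y\rfloor}\to F$. The monotone functions $t\mapsto c_{\lceil ty\rceil}/c_{\lfloor y\rfloor}$ converge locally uniformly to $t^{-a}$. By summation by parts, the normalized difference $S(xy)-S(Ry)$ tends to $\int_x^Rt^{-a}F'(t)\,dt$. By (8), the normalized $|S(Ry)|$ has upper limit $O(R^{1/2-a})$. Letting $R\to\infty$ proves part 1, with $h(t)=t^{-a}F'(t)$. Its last sentence is (15) with $x=1$.

Let $a=\infty$, $m=m_n$ and $x>1$. By (2), $c_{m+1}\sqrt{2m\log\log m}\le\rho_n$. Abel's inequality and Strassen's theorem give

$$|S(m)-S(xm)|\le c_{m+1}\max_{m<l\le xm}|\Xi_l-\Xi_m|\le\big(\sqrt{x-1}+o(1)\big)\rho_n .$$

By (8) and (15), $S(xm)=o(\rho_n)$. Let $x\downarrow1$. ∎

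### 6.4 Proof of Theorem 1

For finite $H\subset\mathcal S$, let $V_H(\iota)$ be the minimax risk in (5) with $\mathcal K$ replaced by $H$. Put $V^*=\sup_HV_H$, so that $V^*\le V$. For each $H$, a fixed finite vector of increments of $Z$ is sufficient, and its laws are continuous in $\iota$ in total variation. So $V_H$ is continuous and $V^*$ is lower semicontinuous. Note also that $w$ is uniformly continuous.

*Step 1: the lower bound with $V^*$.* Let $R_n(\theta)$ be the risk in (6), set to zero outside $\Theta$. It is a Borel function by (A1). If $\vartheta_n\to\theta\in\Theta$, then

$$\liminf_n\max_{h\in H}R_n(\vartheta_n+h^{(n)})\ge V_H(\iota(\theta)). \tag{17}$$

To see this, clip $(T_n-\mu(\vartheta_n))/\rho_n$ to a compact interval containing all $\int h$, $h\in H$, in its interior. For large $n$ this does not increase the risks. Any subsequence has a further subsequence along which the clipped statistic converges in law under each $h$. By (A2) and Le Cam's representation theorem (van der Vaart (2000), Theorem 9.3), the limits are the laws of one randomized estimator in (5). This proves (17).

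Apply Lemma 1 with $D_j=\ell^1$, and with $\chi_j(\vartheta)$ the first maximizer of $R_{n_j}(\vartheta+h^{(n_j)})$ over $h\in H$. For almost every $\theta$, by (7), (A1) and (17), we have along infinitely many $j$

$$R_{n_j}(\theta)=\max_{h\in H}R_{n_j}(\vartheta_j+h^{(n_j)})+o(1)\ge V_H(\iota(\theta))-o(1).$$

There are countably many $H$. Hence $\limsup R_n(\theta)\ge V^*(\iota(\theta))$ almost everywhere.

*Step 2: the case $a=\infty$.* The estimator $Z(1)$ shows that $V\le Ew(\xi/\sqrt\iota)$. The multiples of $1_{(\eta,1-\eta]}$ form a normal location family. For rational $\eta$, the usual minimax bound over finite sets of locations (van der Vaart (2000), Theorem 8.11) gives $V^*\ge Ew(\xi\sqrt{(1-2\eta)/\iota})$. So $V^*=V=Ew(\xi/\sqrt\iota)$. By (A3) and Lemma 2, $T_n^\circ$ attains this value.

From now on $a<\infty$.

*Step 3: a finite-dimensional rule.* Fix $\iota_0>0$ and $\varepsilon>0$. For a grid $0<x_0<\dots<x_r$, write $\Delta Z$ for the vector of increments $Z(x_i)-Z(x_{i-1})$. We claim that there are a grid, a bounded continuous function $\delta$ and a neighborhood $U$ of $\iota_0$ such that

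$$E_h\,w\Big(\iota^{-1/2}W(x_0)+\delta(\Delta Z)-\int_{x_0}^\infty h\Big)\le V^*(\iota)+\varepsilon \tag{18}$$

whenever $\iota\in U$ and $\int x^{2a}h^2\le1$. The left side does not involve $h$ on $(0,x_0]$.

Let $0<\eta<1$. Choose rational endpoints with $x_0\le\eta^2$ and $\int_{x_r}^\infty x^{-2a}dx\le\eta^2$. Next choose $q>1$ with $(1-q^{-2a})x_0^{-a}\le\eta$. Then fill in a rational grid with $x_i/x_{i-1}\le q$.

Let $\mathcal E$ be the compact set of step functions $g$ on this grid, zero outside $(x_0,x_r]$, with $\int x^{2a}g^2\le q^{-2a}$. Let $H\subset\mathcal E\cap\mathcal S$ be a finite $\eta$-net of $\mathcal E$ for the norm $\max(\|g\|_2,|\int g|)$.

Take a randomized rule based on $\Delta Z$ whose maximal risk on $H$, at $\iota_0$, is within $\eta$ of $V_H(\iota_0)$. Clip it and round it to finitely many values. The finitely many laws of $\Delta Z$ are atomless, so the randomization can be removed without changing the laws of the rule (Dvoretzky, Wald and Wolfowitz (1951)). Lusin's theorem then gives a bounded continuous $\delta$ with maximal risk on $H$ at most $V^*(\iota_0)+2\eta$.

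Given $h$, let $\bar h$ be its average on each grid cell, and zero elsewhere. The law of $\Delta Z$ is the same under $h$ and $\bar h$. We have

$$\int x^{2a}\bar h^2\le q^{2a},\qquad\max\Big(\|\bar h\|_2,\Big|\int\bar h\Big|\Big)\le x_0^{-a}.$$

So $q^{-2a}\bar h\in\mathcal E$, and $\bar h$ is within $2\eta$ of some $g\in H$. The laws of $\Delta Z$ under $h$ and $g$ differ by $O(\eta)$ in total variation. Moreover $|\int_{x_0}^\infty h-\int g|\le3\eta$, and $W(x_0)$ has standard deviation at most $\eta$.

For small $\eta$, these bounds give (18) at $\iota_0$ with $\varepsilon/2$ in place of $\varepsilon$, uniformly in $h$. The left side of (18) is continuous in $\iota$, uniformly in $h$, and $V^*$ is lower semicontinuous. This proves the claim.

For $h\in\mathcal K$, the left side of (18) is the risk of $Z(x_0)+\delta(\Delta Z)$. Hence $V=V^*$, and Step 1 proves (6).

*Step 4: attainment.* For a rule from Step 3, put

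$$T_n=\sum_{k\le x_0m_n}\tilde\theta_{n,k}+\rho_n\,\delta\bigg(\Big(\rho_n^{-1}\sum_{x_{i-1}<k/m_n\le x_i}\tilde\theta_{n,k}\Big)_{i=1}^r\bigg).$$

By Lemma 2, (A3) and the Cramér–Wold device, for almost every $\theta$ each subsequence has a further subsequence along which the risk converges to the left side of (18), for some $h$. Thus $\limsup R_n(\theta)\le V(w,\iota(\theta))+\varepsilon$ for almost every $\theta$ with $\iota(\theta)\in U$.

Take a locally finite partition of $(0,\infty)$ into intervals, each contained in one such $U$, whose endpoints are not atoms of the law of $\iota(\theta)$. Use the rule attached to the interval containing $\hat\iota_n$. For almost every $\theta$ this is the correct interval with probability tending to one. So the bound $V+\varepsilon$ holds almost everywhere.

Let $T_n^{(l)}$ be this estimator for $\varepsilon=1/l$, with risk $R_n^{(l)}$. Choose $N_1<N_2<\cdots$ such that

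$$\Pi\Big\{\theta\in\Theta:\sup_{n\ge N_l}R_n^{(l)}(\theta)>V(w,\iota(\theta))+2/l\Big\}\le2^{-l}.$$

Use $T_n^{(l)}$ for $N_l\le n<N_{l+1}$. By the Borel–Cantelli lemma, this sequence attains (6) almost everywhere. ∎

### 6.5 Proof of Proposition 1

In the sequence model the assumptions are immediate, with $\tilde\theta_n=Y$. For the other examples let $a>5$ and $M=\lfloor n^{1/7}\rfloor$. Write $\theta^{[M]}$ for the first $M$ components of $\theta$. We have $m=m_n=O(n^{1/10})=o(M)$. Almost surely $\sum k^4|\theta_k|<\infty$, and hence

$$\sqrt n\sum_{k>M}|\theta_k|\to0. \tag{19}$$

For a step function $h\neq0$ put $u=\sqrt n\,h^{(n)}$ and $e_n(\lambda)=\sum u_ke^{ik\lambda}$. Summation by parts gives

$$|e_n(\lambda)|\le K\min\big(\sqrt m,\ 1/(\sqrt m\,|\lambda|)\big)\qquad(|\lambda|\le\pi).$$

So if $f_n\to f$ uniformly and $f$ is continuous, then

$$\|(f_n-f(0))e_n\|_2\to0,\qquad\|e_n\|_1\to0,\qquad\|e_n\|_\infty=o(\sqrt n). \tag{20}$$

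The same relations hold for $g_u(x)=\sqrt2\,\mathrm{Re}\,e_n(\pi x)$, and $\|g_u\|_2\to\|h\|_2$. The statistic in (A3) is $\sqrt n\,u'(\tilde\theta_n-\theta^{[M]})$.

*Regression and density estimation.* The Kullback–Leibler divergence is locally at most $Kn\|\theta'-\theta''\|_2^2$, so Pinsker's inequality gives (A1). The log-likelihood ratios in (A2) are, respectively,

$$\frac1{\sqrt n}\sum_tg_u(x_t)\xi_t-\frac1{2n}\sum_tg_u(x_t)^2,\qquad\frac1{\sqrt n}\sum_t\big(g_u(x_t)-E_{\vartheta_n}g_u\big)-\frac12\mathrm{Var}_{\bar\vartheta_n}g_u,$$

where $\bar\vartheta_n$ lies between $\vartheta_n$ and $\vartheta_n+h^{(n)}$. By (20), the subtracted terms converge in probability to $\iota\|h\|_2^2/2$. The first terms are linear in $h$, have limiting variance $\iota\|h\|_2^2$, and satisfy Lindeberg's condition. This proves (A2).

Let $\tilde\theta_n$ be the sieve maximum likelihood estimator of length $M$. Let $\Delta_n$ be the first $M$ components of the score at $\theta$, divided by $\sqrt n$, and let $I_M$ be its covariance matrix. With $f$ the design density or $f_\theta$, the eigenvalues of $I_M$ lie between $\min f$ and $\max f$. So $\|\Delta_n\|_2=O_P(\sqrt M)$.

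By (19), the normalized score at $\theta^{[M]}$ is $\Delta_n+o_P(1)$ in Euclidean norm. On a Euclidean ball of radius $O(\sqrt{M/n})$ around $\theta^{[M]}$, the negative Hessian divided by $n$ differs from $I_M$ by $O_P(M/\sqrt n)$ in operator norm. In regression this follows by summing the variances of the $M^2$ entries. In density estimation it follows because the density changes uniformly by $O(M/\sqrt n)$.

The log-likelihood is concave, so its maximizer lies in such a ball with probability arbitrarily close to one. Since $M^3/n\to0$, the first-order condition gives

$$\sqrt n(\tilde\theta_n-\theta^{[M]})=I_M^{-1}\Delta_n+o_P(1)$$

in Euclidean norm. By (20) and Bessel's inequality, $\|I_Mu-\iota u\|_2\to0$. The statistic in (A3) is therefore $u'\Delta_n/\iota+o_P(1)$, which has the required limit. Also $\|\tilde\theta_n-\theta\|_1\to0$ in probability, so we can take $\hat\iota_n=\iota(\tilde\theta_n)$.

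*Autoregression.* Let $f_\theta(\lambda)=|1-\sum\theta_ke^{ik\lambda}|^{-2}$, so that $\iota=f_\theta(0)$. Take $L^2$-norms with respect to $d\lambda/2\pi$. Let $\mathbb T(f)$ be the $n\times n$ Toeplitz matrix with symbol $f$. Its Frobenius norm is at most $\sqrt n\|f\|_2$.

Locally in $\ell^1$, the spectra are bounded above and away from zero, and $\|f_{\theta'}-f_{\theta''}\|_2\le K\|\theta'-\theta''\|_2$. The Gaussian Kullback–Leibler formula and Pinsker's inequality give (A1).

For (A2), put

$$\Sigma=\mathbb T(f_{\vartheta_n}),\qquad E=\Sigma^{-1/2}\,\mathbb T(f_{\vartheta_n+h^{(n)}}-f_{\vartheta_n})\,\Sigma^{-1/2}.$$

The operator norm of $E$ tends to zero and its Frobenius norm is bounded. So the log-likelihood ratio is

$$\tfrac12(\xi'E\xi-\mathrm{tr}E)-\tfrac14\mathrm{tr}E^2+o_P(1), \tag{21}$$

with $\xi$ a standard normal vector. A Taylor expansion and (20) give

$$\sqrt n\,(f_{\vartheta_n+h^{(n)}}-f_{\vartheta_n})=b_n+o(1)\ \text{ in }L^2,\qquad b_n=2\iota^{3/2}\,\mathrm{Re}\,e_n,\qquad\|b_n\|_2^2\to2\iota^3\|h\|_2^2 .$$

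All but $O(m)$ columns of $\mathbb T(b_n)$ contain the whole coefficient sequence of $b_n$. Hence $\|\mathbb T(b_n)\|_F^2=n\|b_n\|_2^2+O(m)$, and

$$\|(\Sigma-\iota\,\mathrm{Id})\mathbb T(b_n)\|_F^2\le n\|(f_{\vartheta_n}-\iota)b_n\|_2^2+O(m)=o(n).$$

It follows that $\mathrm{tr}E^2\to2\iota\|h\|_2^2$. Up to $o(1)$ in Frobenius norm, $E$ is linear in $h$. The central limit theorem for the quadratic form in (21) now gives (A2).

For (A3) we use the following theorem of Lewis and Reinsel (1985), which extends Berk (1974). Let $\theta\in\Theta$, let $\tilde\theta_n$ be the least squares autoregression of order $M$, and let $I_M$ be the $M\times M$ autocovariance matrix. Suppose that $M\to\infty$, $M^3/n\to0$ and (19) holds. Then for deterministic vectors $u$ with norms bounded above and away from zero,

$$\sqrt n\,u'(\tilde\theta_n-\theta^{[M]})\big/(u'I_M^{-1}u)^{1/2}\Rightarrow G(0,1).$$

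For our $u$, (20) gives $\|I_Mu-\iota u\|_2\to0$, so $u'I_M^{-1}u\to\|h\|_2^2/\iota$. The same theorem with $u=M^{-1/2}(1,\ldots,1)'$ shows that $\mu(\tilde\theta_n)\to\mu$ in probability. So $\hat\iota_n=(1-\mu(\tilde\theta_n))^{-2}$ is consistent. ∎
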